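\documentclass{article}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{mydef}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Rp}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ov}{\mathcal{O}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\true}{\mathsf{T}}
\newcommand{\false}{\mathsf{F}}
\newcommand{\Vreg}{V_{\mathrm{reg}}}
\newcommand{\Vall}{V_{\mathrm{all}}}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator{\col}{col}

\title{Checking replacements of Incomplete B\"uchi Automata:\\ two corrections and a short proof}
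\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

A system that is designed step by step contains, at most stages, parts that nobody has written yet. Menghi, Spoletini and Ghezzi~\cite{MSG} (see also~\cite{FM,thesis}) represent these parts by black box states of a B\"uchi automaton. When the model possibly satisfies an LTL claim, they compute a constraint for each box. Their main theorem~\cite[Theorem~5.1]{MSG} says that checking a replacement of the box against its constraint gives the same three-valued verdict as checking the whole refined model against the claim.

This report gives a short proof of that theorem, after two corrections. As printed in~\cite{MSG}, the intersection automaton has too few accepting states, and the over approximation discards the boxes of the replacement. Each slip makes the statement false. With these corrected, and with some ambiguous clauses read as listed in Section~\ref{sec:printed}, all three equivalences are proved for the constraint and the automata of~\cite{MSG}. The only hypothesis is that the model does not already definitely violate the claim. The replacement is arbitrary and may contain boxes, initial states and accepting states.

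The proof rests on one observation. The four pieces of information that the constraint keeps about the rest of the model, namely $G$, $R$, $K$ and the flag $\Y$, are parts of a single relation: the first-return relation of one graph on a subset of its vertices. The theorem then follows from two elementary lemmas, by one argument that serves both approximations. The earlier proof in~\cite{MSG} translates runs case by case, after developing four kinds of runs and their languages, and leaves the acceptance counters untreated. No result of that paper is used here.

Section~\ref{sec:model} recalls models and replacements. Section~\ref{sec:checking} describes the intersection and proves the first lemma. Section~\ref{sec:constraint} recalls the constraint. Section~\ref{sec:replacement} describes replacement checking, justifies the corrections, and proves the second lemma and the theorem.

\section{Modeling and refining incomplete systems}
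\label{sec:model}

The definitions of this section are those of~\cite[Sections~1 and~2]{MSG}, phrased in terms of runs. All automata share an alphabet $\Sigma=2^{AP}$, where the finite set $AP$ contains every proposition in use.

\subsection{Models and claims}

\begin{mydef}[Incomplete B\"uchi Automaton]
An \emph{IBA} $\M$ has a finite set of states $Q_\M$, partitioned into \emph{regular} states $R_\M$ and \emph{boxes} $B_\M$, transitions $\Delta_\M\subseteq Q_\M\times\Sigma\times Q_\M$, initial states $Q^0_\M$ and accepting states $F_\M$. A \emph{step} $q\xrightarrow{a}q'$ is either a transition or an idle move with $q=q'\in B_\M$ and $a$ arbitrary. A \emph{run} is an infinite sequence of consecutive steps from an initial state. It is \emph{accepting} if it visits $F_\M$ infinitely often.
\end{mydef}

A B\"uchi automaton (BA) is an IBA without boxes. It is \emph{empty} if it has no accepting run. To \emph{restrict} an automaton to a set of states is to delete all other states with their transitions. The \emph{completion} $\M_c$ is the restriction of $\M$ to $R_\M$.

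Fix an LTL formula $\phi$ and a BA $\A$ that accepts exactly the words violating $\phi$.

\begin{mydef}[Three-valued semantics]
A run of $\M$ is \emph{violating} if it is accepting and $\A$ accepts its word. The value $\|\M^\phi\|$ is $\false$ if $\M$ has a violating run within $R_\M$, is $\true$ if $\M$ has no violating run, and is $?$ otherwise.
\end{mydef}

\subsection{Replacements}

\begin{mydef}[Replacement and sequential composition]
A \emph{replacement} $\Rp=\langle\T,\Delta^{in},\Delta^{out}\rangle$ of a box $b\in B_\M$ consists of an IBA $\T$ with fresh states and two sets of transitions, such that:
\begin{itemize}
\item each $(q,a,t)\in\Delta^{in}$ has $q\neq b$, $t\in Q_\T$ and $(q,a,b)\in\Delta_\M$;
\item each $(t,a,q)\in\Delta^{out}$ has $q\neq b$, $t\in Q_\T$ and $(b,a,q)\in\Delta_\M$;
\item $Q^0_\T=\emptyset$ unless $b\in Q^0_\M$, and $F_\T=\emptyset$ unless $b\in F_\M$.
\end{itemize}
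The IBA $\N=\M\Join\Rp$ is obtained from $\M$ by deleting $b$ with its transitions and adding $\T$, $\Delta^{in}$ and $\Delta^{out}$. Every state keeps its status as regular, box, initial or accepting.
\end{mydef}

In~\cite{MSG} a replacement must also implement every transition at $b$. The proof does not need this.

Let $h:Q_\N\to Q_\M$ send $Q_\T$ to $b$ and fix all other states. Steps inside $\T$ become idle moves at $b$, so the three conditions above give:
\begin{equation}\label{eq:h}
h\text{ maps accepting runs of $\N$ to accepting runs of $\M$ on the same word.}
\end{equation}

\section{Checking incomplete systems}
\label{sec:checking}

Two acceptance conditions are merged into one by the classical counter construction~\cite{choueka,CGP}. It is convenient to call the conditions \emph{color $1$} and \emph{color $2$}. For statements $\alpha,\beta$, let $\col(\alpha,\beta)\subseteq\{1,2\}$ contain $1$ iff $\alpha$ holds, and $2$ iff $\beta$ holds. A sequence of color sets is \emph{fair} if each color occurs in infinitely many of them. For $x\in\{0,1,2\}$ and $c\subseteq\{1,2\}$, put
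\[
\nxt(x,c)=\begin{cases}
1&\text{if $x=0$ and $1\in c$,}\\
2&\text{if $x=1$ and $2\in c$,}\\
0&\text{if $x=2$,}\\
x&\text{otherwise.}
\end{cases}
\]

\begin{mydef}[Intersection]\label{def:int}
The BA $\M\cap\A$ has states $Q_\M\times Q_\A\times\{0,1,2\}$ and initial states $Q^0_\M\times Q^0_\A\times\{0\}$. Its accepting states are those with counter $2$. Each step $q\xrightarrow{a}q'$ of $\M$ and each transition $(p,a,p')$ of $\A$ give the transitions
\[
\langle q,p,x\rangle\xrightarrow{a}\langle q',p',\nxt(x,c)\rangle,
\qquad c=\col(q'\in F_\M,\ p'\in F_\A).
\]
\end{mydef}

The same definition applies to any IBA and BA. From the form of $\nxt$,
\begin{equation}\label{eq:two}
\text{a transition into $\langle q',p',2\rangle$ has $p'\in F_\A$.}
\end{equation}

The next lemma is the standard property of the counter, with an optional shortcut that Section~\ref{sec:replacement} will need.

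\begin{lemma}[Counter]\label{lem:counter}
Let $x_0,x_1,\ldots\in\{0,1,2\}$ and $c_1,c_2,\ldots\subseteq\{1,2\}$. Suppose that for each $i\ge1$, either $x_i=\nxt(x_{i-1},c_i)$, or $x_i=2$ and $c_i=\{1,2\}$. Then $x_i=2$ infinitely often iff $(c_i)$ is fair.
\end{lemma}

\begin{proof}
($\Rightarrow$) To return to $2$, the counter either takes the shortcut or moves through $0,1,2$. In both cases it reads both colors.

($\Leftarrow$) A counter that eventually avoids $2$ is eventually nondecreasing, hence eventually constant. If it stays at $0$, color $1$ no longer occurs. If it stays at $1$, color $2$ no longer occurs.
\end{proof}

Thus an accepting run of $\M\cap\A$ is exactly a pair of accepting runs of $\M$ and $\A$ on one word, with the counter attached. In particular, $\|\M^\phi\|=\false$ iff $\M_c\cap\A$ is nonempty, and $\|\M^\phi\|=\true$ iff $\M\cap\A$ is empty. This is the model checking procedure of~\cite[Section~3]{MSG}.

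\section{Constraint computation}
\label{sec:constraint}

This section recalls the constraint of a box $b$ from~\cite[Section~4]{MSG}. A related use of model checking to derive a condition on an unspecified component appears in~\cite{XD}.

Let $\I=\M\cap\A$. The \emph{cleaned} intersection $\J$ is the restriction of $\I$ to the states that lie on accepting runs. For a state $s=\langle q,p,x\rangle$, write $m(s)=q$. Call $s$ \emph{model-accepting} if $q\in F_\M$ and \emph{claim-accepting} if $p\in F_\A$.

Let $\Pp$ be the restriction of $\J$ to the states $u$ with $m(u)=b$. For $u\in Q_\Pp$ and $s\notin Q_\Pp$, a transition $(s,a,u)$ of $\J$ gives an \emph{incoming port} $(m(s),a,u)$, and a transition $(u,a,s)$ gives an \emph{outgoing port} $(u,a,m(s))$.

For $V\subseteq Q_\J\setminus Q_\Pp$, a \emph{$V$-path} is a finite or infinite path of $\J$ with at least one state and with all its states in $V$. Such a path
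\begin{itemize}
\item is \emph{accepting} if it visits $F_\J$ infinitely often;
\item \emph{leaves from} $(u,a,q)$ if its first state $s$ has $m(s)=q$ and $(u,a,s)\in\Delta_\J$;
\item \emph{arrives at} $(q,a,u)$ if it is finite and its last state $s$ has $m(s)=q$ and $(s,a,u)\in\Delta_\J$.
\end{itemize}

\begin{mydef}[Sub-property]\label{def:sub}
The \emph{sub-property} $S(V)$ consists of $\Pp$, its ports, and:
\begin{itemize}
\item the set $G$ of incoming ports at which some $V$-path from an initial state arrives;
\item the set $R$ of outgoing ports from which some accepting $V$-path leaves;
\item the set $K$ of pairs $\kappa=(\delta_o,\delta_i)$ such that some $V$-path leaves from $\delta_o$ and arrives at $\delta_i$;
\item for each $\kappa\in K$, a flag $\Gamma_\M(\kappa)$ that holds iff some such path contains a model-accepting state, and a flag $\Gamma_\A(\kappa)$ that holds iff some such path contains a claim-accepting state.
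\end{itemize}
\end{mydef}

\begin{mydef}[Constraint]
Let $\Vreg=\{s\in Q_\J: m(s)\in R_\M\}$ and $\Vall=Q_\J\setminus Q_\Pp$. The \emph{constraint} $\C$ consists of $S=S(\Vreg)$, $S_p=S(\Vall)$, and a flag $\Y$ that holds iff $\J$ has an accepting run within $\Vall$.
\end{mydef}

Informally, $S$ records what the rest of the model certainly can do, and $S_p$ what it might do with the help of the other boxes. In~\cite{MSG} these data are defined through runs of the intersection. This amounts to the same, because every finite path of $\J$ is a segment of an accepting run.

\section{Replacement checking}
\label{sec:replacement}

Section~\ref{sec:approx} defines the procedure, Section~\ref{sec:printed} compares the definitions with the printed ones, and Section~\ref{sec:proof} proves correctness.

\subsection{The under and over approximations}
\label{sec:approx}

Only emptiness of the following automata matters, so their letters are omitted.

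\begin{mydef}[Approximation automata]\label{def:approx}
Let $\T'$ be $\T_c$ or $\T$, and take $G,R,K,\Gamma_\M,\Gamma_\A$ from $S(V)$. The automaton $\D(\T',V)$ consists of $\E=\T'\cap\Pp$, a new initial state $g$, a new accepting state $r$ with a loop, and the following transitions, for $t,t'\in Q_{\T'}$ and $y\in\{0,1,2\}$:
\begin{itemize}
\item[$(G)$] $g\to\langle t',u',y\rangle$, if $(q',a',t')\in\Delta^{in}$ and $(q',a',u')\in G$;
\item[$(R)$] $\langle t,u,y\rangle\to r$, if $(t,a,q)\in\Delta^{out}$ and $(u,a,q)\in R$;
\item[$(K)$] $\langle t,u,y\rangle\to\langle t',u',y'\rangle$, if $(t,a,q)\in\Delta^{out}$, $(q',a',t')\in\Delta^{in}$ and $\kappa=((u,a,q),(q',a',u'))\in K$.
\end{itemize}
In $(K)$, $y'=2$ if $\Gamma_\M(\kappa)\wedge\Gamma_\A(\kappa)$ or if $y=0\wedge\Gamma_\M(\kappa)\wedge u'\in F_\Pp$. Otherwise $y'=\nxt(y,c)$, where
\begin{equation}\label{eq:c}
c=\col\bigl(\Gamma_\M(\kappa)\vee t'\in F_\T,\ \ \Gamma_\A(\kappa)\vee u'\in F_\Pp\bigr).
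\end{equation}
The \emph{under approximation} is $\U=\D(\T_c,\Vreg)$. The \emph{over approximation} is $\Ov=\D(\T,\Vall)$.
\end{mydef}

\begin{mydef}[Replacement checking]
The value $\|\Rp^\C\|$ is $\false$ if $\U$ is nonempty, is $\true$ if $\Ov$ is empty and $\Y$ does not hold, and is $?$ otherwise.
\end{mydef}

\subsection{Comparison with the printed definitions}
\label{sec:printed}

The definitions above correct those of~\cite{MSG} in two places.
\begin{enumerate}
\item Definition~3.1 of~\cite{MSG} takes $F_\M\times F_\A\times\{2\}$ as the accepting set of the intersection. Here every state with counter $2$ is accepting, as in~\cite{CGP}. Consequently $F_\Pp$, which is inherited from $\J$ as in Definition~4.3 there, may be nonempty when $b\notin F_\M$, although Definition~4.2 there excludes this.
\item Definition~5.4 of~\cite{MSG}, read literally, builds $\Ov$ from $\T_c$. Here it is built from $\T$, as the surrounding text intends.
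\end{enumerate}

Neither printed version can be kept. Let $AP=\{e\}$ and $\phi=\Diamond\Box\neg e$. Let $\A$ have an initial state $p_0$ and an accepting state $p_1$, and let it move from either state to $p_1$ on $\{e\}$ and to $p_0$ on $\emptyset$. Let $\M$ be a single initial and accepting box without transitions. Then $\|\M^\phi\|={?}$, there are no ports, and $\Y$ does not hold.

For the first correction, let $\T$ be the cycle $t_0\xrightarrow{\{e\}}t_1\xrightarrow{\emptyset}t_0$ of regular states, with $t_0$ the only initial and the only accepting state. Then $\|\N^\phi\|=\false$. With the printed accepting set, an accepting state of $\E$ must contain both $t_0$ and $p_1$. No such state is reachable, so the procedure answers $\true$.

For the second, let $\T$ be a copy of $\M$. Then $\|\N^\phi\|={?}$. But $\T_c$ has no states, so with $\Ov$ built from $\T_c$ the procedure again answers $\true$.

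The remaining differences fix the reading of ambiguous or misprinted clauses of~\cite{MSG}.
\begin{itemize}
\item A loop on $b$ is implemented inside $\T$ and gives no port, since otherwise $\N$ would have transitions at a deleted state. The first clause of Definitions~4.5 and~4.6 is then void.
\item In Definition~4.4, a path for $G$ may consist of an initial state alone, as in the running example there. A path for $R$ is accepting, as the accompanying text says.
\item In Definition~5.3, a $K$-transition needs matching transitions of the replacement at both ends, and its label $\epsilon$ counts as an ordinary letter. A test ``$x=i$ and $\alpha$ or $\beta$'' means $x=i\wedge(\alpha\vee\beta)$, and acceptance of the target state refers to the replacement. The six printed cases for the counter are then exactly the rule of Definition~\ref{def:approx}.
\item In Theorem~5.1, $\|\N^{\A_{\neg\phi}}\|$ stands for $\|\N^\phi\|$, and $\bot$ for $?$.
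\end{itemize}

\subsection{Correctness of the procedure}
\label{sec:proof}

Let $H$ be a directed graph whose vertices carry sets of colors, and let $X$ be a set of vertices. A \emph{return} is a finite path with at least one edge, with both ends in $X$ and no interior vertex in $X$. Its colors are those of its vertices other than the first.

A \emph{summary} of $H$ on $X$ is a directed multigraph with vertex set $X$ in which each edge stands for a nonempty set of returns with the same source and target as the edge, and each return is represented by some edge. An edge carries all the colors of all the returns it stands for. An infinite path is \emph{fair} if the color sets of its vertices (in $H$) or of its edges (in a summary) form a fair sequence.

Summary edges that record acceptance are a known device for hierarchical and recursive state machines~\cite{AY,RSM}. Similar information underlies the congruence for graph replacement in~\cite{PM}. The following lemma is the elementary form of that idea.

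\begin{lemma}[Summary]\label{lem:summary}
Let $g\in X$. Then $H$ has a fair path from $g$ that visits $X$ infinitely often iff the summary has a fair path from $g$.
\end{lemma}

\begin{proof}
($\Rightarrow$) Cut the path at its visits to $X$ and replace each return by an edge that stands for it. Returns are finite, so each color occurs on infinitely many of these edges.

($\Leftarrow$) Select infinitely many positions of the path whose edges carry the colors $1,2,1,2,\ldots$ in turn. Expand each selected edge into a return with the required color, and every other edge into any of its returns.
\end{proof}

The two colors of an edge may come from different returns. The alternation in this proof is the reason why $\Gamma_\M$ and $\Gamma_\A$ can be recorded independently.

\begin{theorem}[Correctness of replacement checking]
Let $\M$ be an IBA with $\|\M^\phi\|\neq\false$, let $\C$ be the constraint of a box $b$, let $\Rp$ be any replacement of $b$, and let $\N=\M\Join\Rp$. With the definitions above,
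\[
\|\Rp^\C\|=\|\N^\phi\|.
\]
\end{theorem}

The hypothesis includes the case $\|\M^\phi\|={?}$, which is the one in which~\cite{MSG} computes constraints.

\begin{proof}
Let $(\T',V,W)$ be either $(\T_c,\Vreg,R_\N)$ or $(\T,\Vall,Q_\N)$, and let $\D=\D(\T',V)$. It suffices to prove that
\begin{equation}\label{eq:main}
\begin{gathered}
\text{$\N$ has a violating run within $W$}\\
\iff\ \text{$\D$ is nonempty or $\J$ has an accepting run within $V$.}
\end{gathered}
\end{equation}
Indeed, for the second triple this says that $\|\N^\phi\|\neq\true$ iff $\Ov$ is nonempty or $\Y$ holds. For the first, an accepting run of $\J$ within $\Vreg$ would give $\|\M^\phi\|=\false$ by Lemma~\ref{lem:counter}. So \eqref{eq:main} says that $\|\N^\phi\|=\false$ iff $\U$ is nonempty. The value $?$ is the remaining case on both sides.

\medskip\noindent\emph{The graph.}
The vertices of $H$ are $g$, $r$ and the pairs $(n,s)\in W\times Q_\J$ with $h(n)=m(s)$. The pairs in $Q_{\T'}\times Q_\Pp$ are \emph{inner}. The others are \emph{outer}; they have the form $(m(s),s)$ with $s\in V$ and are identified with $s$. The edges are:
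\begin{itemize}
\item $(n,s)\to(n',s')$, if $n\xrightarrow{a}n'$ in $\N$ and $s\xrightarrow{a}s'$ in $\J$ for some letter $a$;
\item $g\to(n,s)$, if $n$ and $s$ are initial;
\item $s\to r$, if $s$ is outer and an accepting $V$-path starts at $s$;
\item $r\to r$.
\end{itemize}
An inner vertex $(t,u)$ has colors $\col(t\in F_\T,\,u\in F_\Pp)$. An outer vertex has color $1$ if it is model-accepting and color $2$ if it is claim-accepting. The vertex $r$ has both colors and $g$ has none. Let $X$ consist of $g$, $r$ and the inner vertices.

Since $\N$ and $\M$ agree away from $b$, the outer part of $H$ is a copy of $\J$ restricted to $V$. Its colors are the ones read by the counter of $\J$, so accepting $V$-paths are fair by Lemma~\ref{lem:counter}.

\medskip\noindent\emph{Step 1: $\N$ has a violating run within $W$ iff $H$ has a fair path from $g$ that visits $X$ infinitely often.}

($\Rightarrow$) Let $(n_i)$ be the run, and let $(p_i)$ be an accepting run of $\A$ on its word. By~\eqref{eq:h} and Lemma~\ref{lem:counter}, attaching the counter gives an accepting run $s_i=\langle h(n_i),p_i,x_i\rangle$ of $\I$, hence of $\J$. The path $g,(n_0,s_0),(n_1,s_1),\ldots$ has color $1$ whenever $n_i\in F_\N$. By~\eqref{eq:two}, it has color $2$ whenever $x_i=2$. So it is fair. If it has only finitely many inner vertices, then some tail is an accepting $V$-path. In that case, divert it to $r$ at the start of this tail.

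($\Leftarrow$) If the path moves from $s$ to $r$, continue it instead along an accepting $V$-path from $s$. We thus have a fair path $g,(n_0,s_0),(n_1,s_1),\ldots$, which projects to runs of $\N$ and $\A$ on a common word. Color $1$ means $n_i\in F_\N$. For $i\geq1$, color $2$ implies that $s_i$ is claim-accepting, by~\eqref{eq:two} in the inner case. So both runs are accepting.

\medskip\noindent\emph{Step 2: the constraint describes a summary of $H$ on $X$.}

The interior of a return is empty or a $V$-path. There is an edge from an inner vertex $(t,u)$ to the first state of a $V$-path iff the path leaves from a port $(u,a,q)$ with $(t,a,q)\in\Delta^{out}$. The symmetric statement holds for edges into inner vertices. A finite $V$-path can be followed by $r$ iff it is a prefix of an accepting $V$-path. By Definitions~\ref{def:sub} and~\ref{def:approx}, the returns are therefore grouped into the edges of a summary as follows, with the counter $y$ erased from the states of $\D$.
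\begin{center}
\begin{tabular}{cll}
\toprule
&Return&Edge that stands for it\\
\midrule
1&inner, inner&transition of $\E$\\
2&inner, $V$-path, inner&$K$-transition\\
3&$g$, inner&edge from $g$ to an initial state of $\E$\\
4&$g$, $V$-path, inner&$G$-transition\\
5&inner, $V$-path, $r$&$R$-transition\\
6&$r$, $r$&loop at $r$\\
7&$g$, $V$-path, $r$&edge $g\to r$, present iff $\J$ has an accepting run within $V$\\
\bottomrule
\end{tabular}
\end{center}
An edge of row~1 has the colors of its target, which are those read by the counter of $\E$. An edge of row~2 has the colors of its target and of all its $V$-paths, which form the set~\eqref{eq:c}. Both exceptional cases $y'=2$ in Definition~\ref{def:approx} have $c=\{1,2\}$. So on rows~1 and~2 the counter of $\D$ obeys the hypothesis of Lemma~\ref{lem:counter}.

\medskip\noindent\emph{Step 3: the summary has a fair path from $g$ iff the right side of~\eqref{eq:main} holds.}

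The edge of row~7, when present, begins the fair path $g,r,r,\ldots$, and accounts for the second alternative in~\eqref{eq:main}. Every other infinite path from $g$ becomes a run of $\D$ once a counter is attached to its inner vertices and a first edge from row~3, if any, is dropped. Every run of $\D$ arises in this way. If the path reaches $r$, it is fair and the run is accepting. Otherwise it uses only rows~1 and~2 after its first edge, and by Lemma~\ref{lem:counter} it is fair iff the run is accepting.

\medskip
Lemma~\ref{lem:summary} joins Steps~1 and~3, which proves~\eqref{eq:main}.
\end{proof}

\begin{thebibliography}{9}

\bibitem{RSM}
R.~Alur, M.~Benedikt, K.~Etessami, P.~Godefroid, T.~Reps, and M.~Yannakakis.
Analysis of recursive state machines.
\emph{ACM Transactions on Programming Languages and Systems}, 27(4):786--818, 2005.

\bibitem{AY}
R.~Alur and M.~Yannakakis.
Model checking of hierarchical state machines.
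\emph{ACM Transactions on Programming Languages and Systems}, 23(3):273--303, 2001.

\bibitem{choueka}
Y.~Choueka.
Theories of automata on $\omega$-tapes: a simplified approach.
\emph{Journal of Computer and System Sciences}, 8(2):117--141, 1974.

\bibitem{CGP}
E.~M. Clarke, O.~Grumberg, and D.~Peled.
\emph{Model Checking}. MIT Press, 1999.

\bibitem{thesis}
C.~Menghi.
\emph{Dealing with Incompleteness in Automata Based Model Checking}.
PhD thesis, Politecnico di Milano, 2015.

\bibitem{FM}
C.~Menghi, P.~Spoletini, and C.~Ghezzi.
Dealing with incompleteness in automata-based model checking.
In \emph{FM 2016}, LNCS 9995, pages 531--550. Springer, 2016.

\bibitem{MSG}
C.~Menghi, P.~Spoletini, and C.~Ghezzi.
Modeling, refining and analyzing Incomplete B\"uchi Automata.
arXiv:1609.00610, 2016.

\bibitem{PM}
R.~Pettinau and C.~Matheja.
CTL* model checking on infinite families of finite-state labeled transition systems (technical report).
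arXiv:2601.15756, 2026.

\bibitem{XD}
G.~Xie and Z.~Dang.
Model-checking driven black-box testing algorithms for systems with unspecified components.
arXiv:cs/0404037, 2004.

\end{thebibliography}

\end{document}
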